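# The Optimal Error Energy of Partial Update Adaptive Filters

Claude

*Autonomous unpublished manuscript*

## Abstract

A partial update filter changes at most $m$ of its $N$ coefficients per iteration. For the Stochastic Partial Update LMS (SPU-LMS) algorithm of Godavarti and Hero, the worst-case energy of the output error is $P=N/m$ times that of LMS. We determine how far this factor can be reduced when only the number of coefficient changes is limited. For noise-free data, bounded vector inputs that do not depend on the random choices of the filter, and $P\ge2$, the best possible factor for the expected error energy is
$$1+\Theta\!\left(\frac{\log^2P}{m}\right).$$
Thus order $\log^2N$ changes per iteration are necessary and sufficient to stay within a constant factor of LMS. The lower bound holds for every algorithm, whatever its memory and computation. The upper bound comes from a new multiscale algorithm, which we also analyze under arbitrary measurement noise. It saves coefficient changes but uses more arithmetic than LMS. To stay within a constant factor of LMS, deterministic algorithms need order $N$ changes, and algorithms whose mean follows constant step-size LMS need at least order $\sqrt N$.

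**Keywords:** partial update algorithms, random updates, error energy, minimax lower bounds, sparsification.

## 1 Introduction

Partial updating limits the number of filter coefficients that are modified in one iteration. The Sequential LMS algorithm [7] visits the coefficients in a fixed order, and the Max algorithm [1] selects those with the largest inputs. Godavarti and Hero [10, 11] proposed SPU-LMS, which updates one of $P$ equal blocks chosen at random. They showed that it converges for bounded, persistently exciting inputs under the usual step-size condition of LMS. For independent Gaussian inputs with block diagonal covariance, they found its integrated excess error to be $P$ times that of LMS. We ask whether the limit on coefficient changes itself forces a loss of this size in the worst case.

Let $N=mP$ with integers $m\ge1$ and $P\ge2$. The signals are deterministic, as in [10, Section 2.2]:
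$$d_k=W_{opt}^HX_k+n_k,\qquad X_k\in\mathbb C^N,\qquad \|X_k\|^2\le B,\qquad k=0,1,\ldots \tag{1}$$
Here $\|\cdot\|$ is the Euclidean norm and $B$ is known. The output error is $e_k=d_k-W_k^HX_k$.

An *$m$-update algorithm* starts from $W_0=0$. It chooses $W_{k+1}$ as a measurable function of the data up to time $k$ and of a random seed, and $W_{k+1}$ must differ from $W_k$ in at most $m$ entries. Its *error gain* is
$$\Gamma=\sup\frac{E\sum_{k\ge0}|e_k|^2}{B\|W_{opt}\|^2}, \tag{2}$$
where the supremum is over all signals (1) with $n_k=0$ and $W_{opt}\ne0$. By conditioning, bounds for such signals also apply to random signals that are independent of the seed.

For SPU-LMS with step size $\mu$ and no noise, averaging over the chosen block shows that $V_k=W_k-W_{opt}$ obeys
$$E\|V_{k+1}\|^2=E\|V_k\|^2-\frac{\mu}{P}\left(2-\mu\|X_k\|^2\right)E|e_k|^2 .$$
This is the identity behind [10, Lemma 1]. Summing it gives
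$$\Gamma_{SPU\text{-}LMS}=\frac{P}{\mu B(2-\mu B)},\qquad 0<\mu B<2, \tag{3}$$
with the supremum attained when $W_{opt}$ and a constant input lie on one coordinate axis. The best value is $P$. The same formula with $P=1$ describes LMS, whose best gain is $1$. No algorithm has a gain below $1$, because $e_0=d_0$.

The contributions of this paper are the following.

- We construct an $m$-update algorithm with $\Gamma\le1+O(\log^2P/m)$. With one change per iteration, the gain falls from $N$ to $O(\log^2N)$.
- We bound the error energy of this algorithm for every noise sequence, and prove exponential convergence for noise-free, persistently exciting signals.
- We prove that every $m$-update algorithm has $\Gamma\ge1+c\log^2P/m$, where $c>0$ is an absolute constant.
- We give polynomial lower bounds on $\Gamma$ for deterministic algorithms, for unbiased versions of constant step-size LMS, and for algorithms whose weights stay of the order of $\|W_{opt}\|$ in mean square.

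The resource counted here is the rewriting of coefficients. This is the relevant count when, for example, an array has analog weights that are slow to set but are controlled by a fast digital processor. We claim no saving in arithmetic.

Apart from [10, 11], the closest work concerns sparsified gradient methods, either unbiased [3, 20] or with a stored residual [19]. Section 4 gives lower bounds for the unbiased methods and for the deterministic residual methods. Worst-case energy bounds for full-update LMS are due to Cesa-Bianchi, Long and Warmuth [5] and to Hassibi, Sayed and Kailath [12]. Online learning with limited switching [2, 18] restricts how often the predictor changes, but lets each switch replace all of it. We know of no earlier determination of the optimal gain (2).

Several of our tools are known. Sampling coefficients according to their squared magnitudes is a form of Maurey's method [17], used for regression in [13]. Merging dyadic segments gradually comes from dynamic data structures [4, 15], and sharing a sampling budget among scales comes from multilevel Monte Carlo [9]. Our reference filter is an affine projection algorithm [16] with aggregated constraints, an idea used in [14]. It absorbs noise into extra coordinates as in [8]. Lemma 3 is a discrete Bernstein inequality for free-knot splines; see [6]. We prove everything that we use.

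Section 2 describes and analyzes the algorithm. Section 3 proves the matching lower bound. Section 4 treats the restricted classes through examples, and Section 5 concludes. The longer proofs are in the appendices.

## 2 The Multiscale Partial Update Algorithm

A dense weight vector cannot be approximated in norm after only a few coefficient changes. However, the output sees the weight error in just one direction at a time, and a sparse random vector can have a small error in every fixed direction. The Multiscale Partial Update (MPU) algorithm maintains such a random approximation to an internal reference filter $Z_k$.

Let $L$ be the least positive integer with $2^L\ge32PL$. Then $10\le L\le10\log_2P$. Put
$$\tau=\lceil 4L/m\rceil,\qquad q=\lfloor \tau m/(4L)\rfloor .$$
These integers satisfy
$$4qL\le\tau m\le8qL,\qquad q2^{L-1}\ge2N. \tag{4}$$
If $m\ge4L$ then $\tau=1$, and otherwise $\tau<8L/m$.

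**Reference filter.** Fix $0<\mu\le1/B$ and let $\gamma=1/\mu-B$. We write $\delta_i$ for a standard basis vector. Extend the input to
$$\tilde X_k=(X_k,\sqrt\gamma\,\delta_k)\in\mathbb C^N\oplus\ell^2 .$$
For $0\le j<L$, let $a_j(k)$ be the largest multiple of $\tau2^j$ not exceeding $k$. Starting from $\tilde Z_0=0$, define
$$\mathcal A_k=\operatorname{span}\{\tilde Z_k-\tilde Z_{a_j(k)}:0\le j<L\},$$
and let $\tilde X_k^\perp$ be the component of $\tilde X_k$ orthogonal to $\mathcal A_k$. The update is
$$r_k=d_k-\tilde Z_k^H\tilde X_k,\qquad \Delta_k=\frac{r_k^*\,\tilde X_k^\perp}{\|\tilde X_k^\perp\|^2},\qquad \tilde Z_{k+1}=\tilde Z_k+\Delta_k, \tag{5}$$
with $\Delta_k=0$ if $\tilde X_k^\perp=0$.

Let $Z_k$ be the $\mathbb C^N$ part of $\tilde Z_k$. The other part is supported on indices below $k$, so $r_k=d_k-Z_k^HX_k$. This filter is deterministic and takes $O(NL)$ operations per iteration (Appendix A).

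**Segments and atoms.** A *segment* is a pair $(j,b)$, where $0\le j<L$ is its *level* and $b$ is a positive multiple of $2^j$. Its increment is
$$D_{j,b}=Z_{b\tau}-Z_{(b-2^j)\tau}.$$
For $j\ge1$, its two *children* are $(j-1,b-2^{j-1})$ and $(j-1,b)$. Their increments add up to $D_{j,b}$.

Each segment receives a list of $K=q2^j$ random vectors, called *atoms*, each with at most one nonzero entry. Different lists are independent. Write $D=D_{j,b}$. If $D=0$, all atoms are zero. Otherwise put $p_i=|D(i)|^2/\|D\|^2$ and proceed as follows.

- If $j<L-1$, the atoms are independent, and each equals $\delta_iD(i)/(Kp_i)$ with probability $p_i$.
- If $j=L-1$, split each nonzero vector $\delta_iD(i)$ into $\lceil Kp_i/2\rceil$ equal parts. By (4) there are at most $K/2+N\le K$ parts. Pad the list with zeros to length $K$ and order it uniformly at random.

In both cases each atom has mean $D/K$. At level $L-1$ the complete list sums to $D$ exactly.

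**Coefficient updates.** Set $W_k=0$ for $k<\tau$. *Round* $t\ge1$ consists of the $\tau$ updates that produce $W_{t\tau},\ldots,W_{t\tau+\tau-1}$. The vector $Z_{t\tau}$ is available at the first of them. In round $t$ the algorithm does the following.

1. It adds the $q$ atoms of $(0,t)$ to the weight vector.
2. For each segment $(j,b)$ with $j\ge1$ and
$$b+2^{j-1}\le t<b+2^j, \tag{6}$$
it adds the next $2q$ atoms of that segment and subtracts the next $q$ atoms of each child.

At most one segment per level satisfies (6). A round therefore has at most $4qL\le\tau m$ operations, each affecting one coefficient. They are performed in a fixed order, at most $m$ per update, so MPU is an $m$-update algorithm.

A segment $(j,b)$ has been added completely by the end of round $b+2^j-1$. In particular, both children are complete before the window (6) begins. During that window they are removed entirely and replaced by their parent.

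### 2.1 Analysis: Error Energy

For $0<\mu<1/B$ define
$$\Lambda_T=\frac{\|W_{opt}\|^2}{\mu}+\frac{1}{1-\mu B}\sum_{k<T}|n_k|^2 .$$
We also allow $\mu=1/B$ when there is no noise, and then $\Lambda_T=B\|W_{opt}\|^2$. Full-update LMS satisfies $\sum_{k<T}|e_k|^2\le\Lambda_T$, a bound of the kind established in [5]. It follows by summing
$$\|V_k\|^2-\|V_{k+1}\|^2\ge\mu|e_k|^2-\frac{\mu|n_k|^2}{1-\mu B}.$$

Fix $T$. By causality, we may set $X_k=0$ and $n_k=0$ for $k\ge T$. We do so in the next two lemmas, and write $Q=\mu\Lambda_T$.

**Lemma 1** *The reference filter satisfies*
$$\sum_k\|\Delta_k\|^2\le Q,\qquad \mu|r_k|^2\le\|\Delta_k\|^2,$$
*and, for all $k$ and $0\le j<L$,*
$$\|\tilde Z_{k+1}-\tilde Z_{a_j(k)}\|^2=\sum_{i=a_j(k)}^k\|\Delta_i\|^2. \tag{7}$$
*Consequently $\sum_b\|D_{j,b}\|^2\le Q$ at every level $j$.*

Proof: See Appendix A.

**Lemma 2** *The weights of MPU satisfy*
$$\sum_k\operatorname{Var}(W_k^HX_k)\le\frac{48L^2BQ}{m},\qquad \sum_k\|EW_k-Z_k\|^2\le49\tau Q .$$
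*If $\tau=1$, then $EW_k=Z_k$ for every $k$.*

Proof: See Appendix B.

**Theorem 1** *Let $0<\mu<1/B$, or let $\mu=1/B$ and $n_k=0$ for all $k$. For every signal (1) and every $T$, MPU satisfies*
$$E\sum_{k<T}|e_k|^2\le\left(1+10L\sqrt{\mu B/m}\right)^2\Lambda_T .$$
*If $m\ge4L$, the factor multiplying $\Lambda_T$ can be replaced by $1+48\mu BL^2/m$. For every $m$, the choice $\mu=1/B$ gives*
$$\Gamma_{MPU}\le1+120L^2/m. \tag{8}$$

Proof: Put $a=L\sqrt{\mu B/m}$. We have
$$E|e_k|^2=|Ee_k|^2+\operatorname{Var}(W_k^HX_k),\qquad Ee_k=r_k-(EW_k-Z_k)^HX_k .$$
By Lemma 1, $\sum|r_k|^2\le\Lambda_T$. By Lemma 2, the variances sum to at most $48a^2\Lambda_T$. If $m\ge4L$, then $Ee_k=r_k$, and all the claims follow.

If $m<4L$, then $49\tau<392L/m\le40L^2/m$. The triangle inequality in $\ell^2$ gives
$$E\sum_{k<T}|e_k|^2\le\left[(1+\sqrt{40}\,a)^2+48a^2\right]\Lambda_T\le(1+10a)^2\Lambda_T .$$
When also $\mu B=1$, we have $a^2>L/4>1$. Hence $(1+10a)^2\le1+120a^2$, which proves (8). □

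For example, let $m\ge4L$ and $\mu B<1$, and let the long-run average of $|n_k|^2$ be at most $\sigma^2$. Then the long-run average of $E|e_k|^2$ is at most
$$\sigma^2\,\frac{1+48\mu BL^2/m}{1-\mu B}.$$
This tends to $\sigma^2$ as $\mu\to0$, with no assumption on the spectrum of the noise or the input.

### 2.2 Analysis: Persistently Exciting Signals

MPU retains the exponential convergence proved for SPU-LMS in [10, Theorem 1].

**Corollary 1** *Let $\mu=1/B$ and $n_k=0$. Suppose there are constants $K_0$ and $\alpha>0$ such that $\sum_{i=k}^{k+K_0}X_iX_i^H\ge\alpha I$ for all $k$. Then $E\|W_k-W_{opt}\|^2\to0$ exponentially fast.*

Proof: See Appendix B.

## 3 Analysis of Arbitrary Partial Update Algorithms

We now show that the dependence on $P$ and $m$ in (8) is optimal. The proof forces the mean weight vector to follow a random walk. Such a walk fluctuates at every time scale. A sequence with few coefficient changes can reproduce these fluctuations in the mean only if its variance is large.

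### 3.1 Sequences with Few Changes

Let $T=2^\ell$ with $\ell\ge1$. For each dyadic interval $I\subseteq\{1,\ldots,T\}$ with $|I|\ge2$, let $h_I$ equal $-|I|^{-1/2}$ on the left half of $I$, $|I|^{-1/2}$ on the right half, and zero elsewhere. These $T-1$ Haar functions are orthonormal.

For a sequence $F=(F_1,\ldots,F_T)$ in $\mathbb R^N$, define the seminorm
$$\mathcal H(F)=\sum_I\Big\|\sum_th_I(t)F_t\Big\|_1 ,$$
where $\|\cdot\|_p$ is the $\ell^p$ norm of a vector. The Cauchy–Schwarz and Bessel inequalities give
$$\mathcal H(F)\le\Big(NT\sum_t\|F_t\|^2\Big)^{1/2}. \tag{9}$$

**Lemma 3** *Put $F_0=0$. If $F_t(i)\ne F_{t-1}(i)$ for at most $n$ pairs $(t,i)$, then*
$$\mathcal H(F)\le10\Big(n\sum_t\|F_t\|^2\Big)^{1/2}.$$

**Lemma 4** *Let $v_1,\ldots,v_T$ be random orthonormal vectors in $\mathbb R^N$, adapted to a filtration. Suppose that, given the past, $v_t$ is uniform on the unit sphere of a subspace of dimension at least $N/2$. Then $M_t=\sum_{s\le t}v_s$ satisfies*
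$$E\,\mathcal H(M)\ge\ell T\sqrt N/12 .$$

Proofs: See Appendix C.

### 3.2 Lower Bound on the Error Gain

In this section and in Section 4 we scale the signals so that $B=1$, and we use only real signals. We may then take $W_k$ to be real, since passing to its real part increases neither the errors nor the number of changes. For any random noise-free signal independent of the seed, (2) implies
$$E\sum_ke_k^2\le\Gamma\,E\|W_{opt}\|^2 .$$
Inputs that we do not specify are zero.

**Theorem 2** *There is an absolute constant $c>0$ such that, for all $m\ge1$ and $P\ge2$, every $m$-update algorithm satisfies*
$$\Gamma\ge1+c\,\frac{(\log_2P)^2}{m}.$$

Proof: Assume $\Gamma=1+g<\infty$. Any finite noise-free record can be followed by any standard basis vector as the next input. Hence, given such a record, each entry of the weight vector has a finite second moment.

*Step 1: the signal.* Let $T=2^\ell\le N/4$ with $\ell\ge1$. We generate two samples for each $t=1,\ldots,T$.

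First, draw $u_t$ uniformly from the unit sphere of the orthogonal complement of all earlier inputs. This subspace has dimension at least $N/2$. Draw an independent fair sign $\epsilon_t$, and set
$$X_{2t-2}=u_t,\qquad d_{2t-2}=\epsilon_t,\qquad M_t=\sum_{s\le t}\epsilon_su_s .$$

Let $Y_t=W_{2t-1}$ be the resulting weight vector. Let $\bar Y_t$ be its mean over the seed, with the record so far held fixed, and put $C_t=\bar Y_t-M_t$.

Second, toss a fair coin. On heads, take $X_{2t-1}=C_t/\|C_t\|$, or zero if $C_t=0$. On tails, take a uniformly chosen standard basis vector. In either case set $d_{2t-1}=M_t^TX_{2t-1}$.

The construction uses the law of the algorithm but never its seed, so the signal is independent of the seed. Every $u_t$ is orthogonal to all earlier inputs. The record is therefore noise-free with $W_{opt}=M_T$, and $\|W_{opt}\|^2=T$.

*Step 2: the errors.* Since $\epsilon_t$ is independent of $u_t$ and $W_{2t-2}$, we have $Ee_{2t-2}^2\ge1$. At odd times, Jensen's inequality gives
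$$Ee_{2t-1}^2\ge\frac12E\|C_t\|^2+\frac1{2N}E\|Y_t-M_t\|^2 .$$
Define
$$\beta=\frac1T\sum_tE\|C_t\|^2,\qquad \nu=\frac1{NT}\sum_tE\|Y_t-M_t\|^2 .$$
The total error energy is at most $(1+g)T$. Therefore
$$\beta+\nu\le2g. \tag{10}$$

*Step 3: comparison of Haar coefficients.* Given the whole signal, $Y_t$ has mean $\bar Y_t$. By convexity, $E\mathcal H(\bar Y)\le E\mathcal H(Y)$, and so
$$E\mathcal H(M)\le E\mathcal H(C)+E\mathcal H(Y).$$
The sequence $Y$ has at most $2mT$ changes, and $\sum_t\|M_t\|^2\le T^2$. Apply Lemma 4 to $M$, inequality (9) to $C$, and Lemma 3 to $Y$. This gives
$$\frac{\ell T\sqrt N}{12}\le T\sqrt{N\beta}+10\sqrt{2mT}\left(\sqrt{NT\nu}+T\right).$$
Dividing by $T\sqrt N$ and using Cauchy–Schwarz with (10), we obtain
$$\frac\ell{12}\le\sqrt\beta+\sqrt{200m\nu}+\sqrt{200T/P}\le\sqrt{402mg}+\sqrt{200T/P}. \tag{11}$$

If $P\ge2^{22}$, take $\ell=\lfloor\frac12\log_2P\rfloor$. Then $T\le\sqrt P\le N/4$, and the last term of (11) is below $1/3<\ell/24$. Hence
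$$g\ge\frac{\ell^2}{24^2\cdot402\,m}.$$
Since $\ell\ge\frac13\log_2P$, the theorem follows for these $P$.

*Step 4: bounded $P$.* It remains to prove $g\ge1/(6m)$ for every $P\ge2$. Let $u=(1,\ldots,1)^T/\sqrt N$, let $W_{opt}=\epsilon u$ for a fair sign $\epsilon$, and take $X_0=u$. Then $e_0^2=1$. Let $X_1$ equal $u$ with probability $1/2$, and otherwise be a uniformly chosen standard basis vector.

Put $a=\epsilon u^TW_1$. Since $W_1$ has at most $m$ nonzero entries, $\|W_1\|^2\ge Pa^2$. Thus
$$\|W_1-\epsilon u\|^2\ge Pa^2-2a+1\ge(P-1)a^2\ge Pa^2/2 .$$
It follows that
$$g\ge Ee_1^2\ge\frac12E\left[(1-a)^2+\frac{a^2}{2m}\right]\ge\frac1{2(2m+1)}\ge\frac1{6m}.\qquad\square$$

Combining Theorem 2 with (8) and $L\le10\log_2P$ gives the main result.

**Corollary 2** *There are absolute constants $c,C>0$ such that, for all $N=mP$ with $P\ge2$, the infimum $\Gamma^*$ of (2) over all $m$-update algorithms satisfies*
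$$c\,\frac{(\log_2P)^2}{m}\le\Gamma^*-1\le C\,\frac{(\log_2P)^2}{m}.$$

Since $\log N=\log P+\log m$, the gain $\Gamma^*$ stays bounded as $N\to\infty$ exactly when $m=\Omega(\log^2N)$. It tends to $1$ exactly when $m/\log^2N\to\infty$.

## 4 Discussion and Examples

MPU is randomized, its reference filter is not LMS, and its weights can be much larger than $W_{opt}$ during a transient. The following examples show that, when $m$ is polylogarithmic in $N$, an algorithm of optimal order must share each of these features. As above, $u=(1,\ldots,1)^T/\sqrt N$.

**Example 1: Deterministic algorithms.** *Every deterministic $m$-update algorithm has $\Gamma\ge(P+1)/2$.*

Take $W_{opt}=u$. For $k<P$, let $X_k$ be the unit vector along $u-W_k$. This signal can be computed in advance. Since $W_k$ has at most $km$ nonzero entries,
$$e_k^2=\|u-W_k\|^2\ge1-k/P .$$
Summing over $k<P$ proves the claim.

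The bound covers the Sequential and Max algorithms, and the selection of the $m$ largest entries of a stored residual [19]. The same argument applies to randomized algorithms if the input may depend on the realized weights. The independence of the signal from the seed therefore cannot be dropped from Theorem 1.

**Example 2: Unbiased versions of LMS.** *Suppose that, for some fixed $\mu>0$ and every signal, the mean $EW_k$ of an $m$-update algorithm equals the LMS iterate with step size $\mu$. Then $\Gamma\ge c\sqrt N/m$ for an absolute constant $c>0$.*

Appendix D proves this with a slowly rotating input, which drives the LMS weights many times around $W_{opt}$ while producing little output error. The class includes SPU-LMS, whose mean is LMS with its step size divided by $P$. It also includes every unbiased $m$-sparse replacement of the LMS increment, of the kind studied in [3, 20], and every unbiased $m$-update copy of an internally stored LMS filter. The last assertion of Lemma 1 rules out such repeated circling for the reference filter (5) on the relevant time scales.

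**Example 3: Weights of bounded size.** *Suppose that an $m$-update algorithm satisfies $E\|W_k\|^2\le\rho\|W_{opt}\|^2$ for all $k$ and all noise-free signals. Then $\Gamma\ge P/(16\rho)$.*

Take $W_{opt}=X_k=u$. Sparsity gives $|u^TW_k|\le\sqrt{k/P}\,\|W_k\|$. For $0\le k\le P/(4\rho)$ we thus have $E|u^TW_k|\le1/2$, and hence $Ee_k^2\ge1/4$. Summing proves the claim.

SPU-LMS with $\mu=1/B$ has this property with $\rho=4$, because $E\|V_k\|^2$ does not increase. Its gain $P$ is therefore optimal up to a constant among algorithms with $\rho=4$. Any gain of smaller order requires a growing dynamic range for the coefficients.

## 5 Conclusion

For bounded noise-free signals independent of the filter's random choices, a limit of $m$ coefficient changes per iteration raises the optimal worst-case expected error energy by the factor $1+\Theta(\log^2P/m)$. The factor $P$ of SPU-LMS is of the best order when the weights must remain comparable to $W_{opt}$ in mean square. It can be reduced to a polylogarithmic factor when larger transient weights and internal computation are allowed.

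The constants have not been optimized, and (8) improves on $P$ only for very long filters. The upper bound applies to tapped delay lines, but the lower bounds use general vector inputs, so the optimal gain for delay lines remains open. We also do not know the optimal dependence on $\mu$ in the presence of noise.

# APPENDICES

## A Proof of Lemma 1

Let $\tilde W=(W_{opt},(n_k^*/\sqrt\gamma)_k)$, with second component zero when $\gamma=0$. Then $d_k=\tilde W^H\tilde X_k$ and $\|\tilde W\|^2=Q$. Put $U_k=\tilde W-\tilde Z_k$.

We show by induction that $U_k\perp\mathcal A_k$. This holds at $k=0$, since $\mathcal A_0=\{0\}$. If it holds at $k$, then
$$r_k=U_k^H\tilde X_k=U_k^H\tilde X_k^\perp .$$
Thus $\Delta_k$ is the orthogonal projection of $U_k$ on the span of $\tilde X_k^\perp$. It follows that $U_{k+1}=U_k-\Delta_k$ is orthogonal to both $\mathcal A_k$ and $\tilde X_k^\perp$.

Each $a_j(k+1)$ equals either $a_j(k)$ or $k+1$. Hence $\mathcal A_{k+1}\subseteq\mathcal A_k+\operatorname{span}\{\Delta_k\}$, which completes the induction.

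The projection property gives
$$\|U_{k+1}\|^2=\|U_k\|^2-\|\Delta_k\|^2,\qquad |r_k|^2=\|\tilde X_k^\perp\|^2\|\Delta_k\|^2\le(B+\gamma)\|\Delta_k\|^2 . \tag{12}$$
Since $B+\gamma=1/\mu$, the first two assertions follow.

Next, $\Delta_k$ is orthogonal to $\tilde Z_k-\tilde Z_{a_j(k)}$, so (7) follows by induction from the Pythagorean theorem. The segments of one level cover disjoint time intervals, and dropping the $\ell^2$ component does not increase a norm. This proves the last assertion. □

*Cost of the recursion.* The space $\mathcal A_k$ is spanned by $\tilde Z_k-\tilde Z_{a_0(k)}$ and the vectors $\tilde Z_{a_j(k)}-\tilde Z_{a_{j+1}(k)}$ for $j<L-1$. The latter vector lies in $\mathcal A_i$ for all $a_j(k)\le i\le k$, so it is orthogonal to the corresponding $\Delta_i$. These $L$ vectors are therefore mutually orthogonal. Their inner products with $\tilde X_k$ involve only their $\mathbb C^N$ parts. It suffices to store those parts and the full squared norms, which add when vectors are merged. One step of (5) then takes $O(NL)$ operations.

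## B Proofs of Lemma 2 and Corollary 1

**Proof of Lemma 2:** The signal is fixed, so all the increments $D_{j,b}$ are deterministic. The weight $W_k$ is a sum of atoms, and the list positions present in this sum depend only on $k$.

*Variance.* Consider a segment with increment $D\ne0$ and $K$ atoms. We claim that the sum $S$ of the atoms in any fixed set of positions satisfies
$$\operatorname{Var}(S^Hx)\le2\|x\|^2\|D\|^2/K\qquad\text{for every }x\in\mathbb C^N. \tag{13}$$

Below the top level, the atoms are independent, and each atom $\xi$ has
$$E|\xi^Hx|^2=\sum_{i:p_i>0}\frac{|x(i)|^2|D(i)|^2}{K^2p_i}\le\frac{\|x\|^2\|D\|^2}{K^2}.$$
This gives (13).

At the top level, $S^Hx$ is a sum of draws without replacement. Distinct draws have nonpositive covariance, so the variance is at most the sum of the squared magnitudes of all $K$ values. That sum is
$$\sum_{i:p_i>0}\frac{|x(i)|^2|D(i)|^2}{\lceil Kp_i/2\rceil}\le\frac{2\|x\|^2\|D\|^2}{K},$$
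which again gives (13).

Call $(j,b)$ *open* in rounds $b,\ldots,b+3\cdot2^j-1$. Before these rounds it contributes nothing to the weights. If $j<L-1$, its parent $(j+1,b')$ has $b'\le b+2^j$, so the segment has been removed by the end of these rounds. If $j=L-1$, its contribution after these rounds is exactly $D_{j,b}$. Only open segments therefore contribute randomness. By independence of the lists,
$$\operatorname{Var}(W_k^Hx)\le2\|x\|^2\sum_{(j,b)\text{ open}}\frac{\|D_{j,b}\|^2}{q2^j}. \tag{14}$$

A segment of level $j$ is open for $3\tau2^j$ values of $k$. Lemma 1 and (4) now give
$$\sum_k\operatorname{Var}(W_k^HX_k)\le\frac{6\tau B}{q}\sum_{j,b}\|D_{j,b}\|^2\le\frac{6\tau BLQ}{q}\le\frac{48L^2BQ}{m}.$$

*Mean.* Consider a segment of level $j\ge1$ that satisfies (6), and let $D'_j$ and $D''_j$ be the increments of its children. Over a complete round, its operations change the mean weight by
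$$2q\,\frac{D'_j+D''_j}{q2^j}-q\,\frac{D'_j}{q2^{j-1}}-q\,\frac{D''_j}{q2^{j-1}}=0 .$$
The operations of level zero add $D_{0,t}$ to the mean. Hence the mean at the end of round $t$ is $Z_{t\tau}$. For $\tau=1$ this says $EW_k=Z_k$.

At a general time $k$ in round $t$, only part of each group of operations has been performed. The same computation gives
$$\|EW_k-Z_k\|\le\|Z_k-Z_{t\tau}\|+\|D_{0,t}\|+\sum_{j\ge1}2^{1-j}\left(\|D'_j\|+\|D''_j\|\right), \tag{15}$$
where the sum is over the segments satisfying (6). For $k<\tau$, only the first term is present, with $t=0$.

Take $\ell^2$ norms over $k$. By Lemma 1, each of the first two terms has norm at most $\sqrt{\tau Q}$. A segment satisfies (6) for $\tau2^{j-1}$ values of $k$, so the term of level $j$ has norm at most
$$2^{1-j}\sqrt{\tau2^{j-1}\cdot2Q}=2^{-(j-1)/2}\sqrt{2\tau Q}.$$
The total is at most
$$\left(2+\frac{\sqrt2}{1-2^{-1/2}}\right)\sqrt{\tau Q}\le7\sqrt{\tau Q}.\qquad\square$$

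**Proof of Corollary 1:** Here $\gamma=0$ and $U_k=W_{opt}-Z_k$. For $k\le i\le k+K_0$, (12) gives
$$|U_k^HX_i|\le|r_i|+\sqrt B\,\|Z_i-Z_k\|\le\sqrt B\sum_{l=k}^{i}\|\Delta_l\| .$$
Square this inequality and sum over $i$. Using the excitation condition and (12), we get
$$\alpha\|U_k\|^2\le B(K_0+1)^2\left(\|U_k\|^2-\|U_{k+K_0+1}\|^2\right).$$
So $U_k$, and with it $\Delta_k$, decays exponentially.

The right sides of (14) and (15) involve only increments $\Delta_l$ within a bounded number of iterations of $k$. They therefore decay exponentially as well. Summing (14) over the $N$ standard basis vectors bounds the total variance of $W_k$ and completes the proof. □

## C Proofs of Lemmas 3 and 4

**Proof of Lemma 3:** Let $J$ be an interval of integers. The inner product $\langle h_I,1_J\rangle$ vanishes unless $I$ meets $J$ without being contained in it. There are at most two such dyadic intervals of each length, and for each of them
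$$|\langle h_I,1_J\rangle|\le\min(|I|/2,|J|)/\sqrt{|I|}.$$
Sum separately over the lengths $|I|\le2|J|$ and $|I|>2|J|$. In each range the bounds form a geometric series with ratio $2^{-1/2}$ and largest term at most $\sqrt{|J|/2}$. Thus
$$\sum_I|\langle h_I,1_J\rangle|\le\frac{4\sqrt{|J|/2}}{1-2^{-1/2}}\le10\sqrt{|J|}.$$

Now decompose each coordinate of $F$ into maximal intervals on which it is constant and nonzero. Each such interval begins with a change, so there are at most $n$ of them over all coordinates. Let $y_J$ be the value on the interval $J$. Then
$$\mathcal H(F)\le10\sum_J|y_J|\sqrt{|J|}\le10\Big(n\sum_Jy_J^2|J|\Big)^{1/2},$$
and $\sum_Jy_J^2|J|=\sum_t\|F_t\|^2$. □

**Proof of Lemma 4:** Fix a dyadic interval $I$ of length $n$, and write
$$z=\sum_th_I(t)M_t=\sum_sa_sv_s,\qquad a_s=\sum_{t\ge s}h_I(t).$$
On $I$, the numbers $\sqrt n\,a_s$ are $0,1,\ldots,n/2,n/2-1,\ldots,1$. Outside $I$ they vanish. By orthonormality,
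$$\|z\|^2=A^2,\qquad\text{where } A^2=\sum_sa_s^2=\frac{n^2+2}{12}\ge\frac{n^2}{12}.$$

Suppose $v$ is uniform on the unit sphere of a $d$-dimensional subspace with orthogonal projector $\Pi$. Then $v(i)$ is symmetric, and
$$Ev(i)^2=\frac{\|\Pi\delta_i\|^2}{d},\qquad Ev(i)^4=\frac{3\|\Pi\delta_i\|^4}{d(d+2)}.$$
With $\sigma^2=2/N$, the conditional second and fourth moments of $v_s(i)$ are therefore at most $\sigma^2$ and $3\sigma^4$.

Let $S_r=\sum_{s\le r}a_sv_s(i)$ and $A_r^2=\sum_{s\le r}a_s^2$. Then $ES_r^2\le\sigma^2A_r^2$. Conditional symmetry removes the odd terms in the expansion of $S_r^4$, so
$$ES_r^4\le ES_{r-1}^4+6\sigma^4A_{r-1}^2a_r^2+3\sigma^4a_r^4 .$$
By induction, $ES_r^4\le3\sigma^4A_r^4$. Summing over the coordinates gives $E\|z\|_4^4\le12A^4/N$.

Hölder's inequality yields
$$A^2=E\|z\|^2\le\left(E\|z\|_1\right)^{2/3}\left(E\|z\|_4^4\right)^{1/3}.$$
Hence $E\|z\|_1\ge A\sqrt{N/12}\ge n\sqrt N/12$. There are $T/n$ dyadic intervals of length $n$, and $\ell$ possible lengths. Summing over them proves the lemma. □

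## D Derivation of the Bound in Example 2

By Jensen's inequality, $\Gamma$ is at least the gain of LMS with step size $\mu$. That gain is infinite for $\mu\ge2$, as a constant unit input shows. We may thus assume $0<\mu<2$, and (3) with $P=1$ gives
$$\Gamma\ge\max\{1,\,1/(2\mu)\}. \tag{16}$$

Let $s=\lfloor P/16\rfloor$. If $\mu s<256$, then $\Gamma\ge\max\{1,s/512\}$, which is at least a constant times $P$. Since $P\ge\sqrt N/m$, the claim holds in this case. Assume from now on that $\mu s\ge256$. Put $\theta=\pi/s$, so that $\tan\theta\le4/s\le\mu/2$.

*A plane of dense vectors.* Split the coordinates into two sets of sizes $\lfloor N/2\rfloor$ and $\lceil N/2\rceil$. Let $\mathcal P$ be the plane spanned by their indicator vectors, with orthogonal projector $\Pi$. Every diagonal entry of $\Pi$ is at most $3/N$.

If $F$ has at most $N/8$ nonzero entries, bounding the relevant principal submatrix of $\Pi$ by its trace gives $\|\Pi F\|^2\le\frac38\|F\|^2$. In particular,
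$$\|\Pi F\|\le\|(I-\Pi)F\|. \tag{17}$$

*Rotation of the LMS error.* Choose orthonormal coordinates in $\mathcal P$ in which the LMS weight error is a positive multiple of $(1,0)$. The unit input $(\sin\phi,-\cos\phi)$ maps $(1,0)$ to
$$(1-\mu\sin^2\phi,\ \mu\sin\phi\cos\phi).$$
As $\phi$ runs from $0$ to $\pi/4$, the tangent of the angle of this vector runs continuously from $0$ to at least $\mu/2$. Some $\phi$ in this range therefore rotates the error by exactly $\theta$.

For this $\phi$ we have $\tan\theta\ge\mu\sin\phi/\sqrt2$. The squared norm of the error is multiplied by
$$1-\mu(2-\mu)\sin^2\phi\ge1-\frac{4\tan^2\theta}{\mu}\ge1-\frac{64}{\mu s^2}.$$
Let $R=\lfloor\mu s^2/128\rfloor$, so that $R\ge2s$. During $R$ such rotations, the squared norm stays at least half of its initial value.

*The signal.* Take a unit vector $W_{opt}\in\mathcal P$, and apply these rotations at times $0,2,\ldots,2R-2$. At time $2t-1$, for $1\le t\le R$, draw the input independently and uniformly from a fixed orthonormal basis of $\mathcal P^\perp$. These inputs have desired output zero and leave the LMS iterate unchanged. With $Y_t=W_{2t-1}$, their errors show that
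$$\Gamma\ge\frac1N\sum_{t=1}^RE\|(I-\Pi)Y_t\|^2. \tag{18}$$

For $t\le R-s$, the vector $F=Y_{t+s}-Y_t$ has at most $2sm\le N/8$ nonzero entries. Its mean is the difference of two LMS weight errors in $\mathcal P$. They point in opposite directions, and each has norm at least $1/\sqrt2$. Therefore $E\|\Pi F\|^2\ge1$, and (17) gives
$$1\le2E\|(I-\Pi)Y_t\|^2+2E\|(I-\Pi)Y_{t+s}\|^2 .$$

Summing over $t\le R-s$ and using (18), we obtain
$$\Gamma\ge\frac{R-s}{4N}\ge\frac{R}{8N}\ge c'\,\frac{\mu P^2}{N}$$
for an absolute constant $c'>0$. Multiplying this bound by (16) yields $\Gamma^2\ge c'P^2/(2N)=c'N/(2m^2)$. □

## References

[1] T. Aboulnasr and K. Mayyas, "Complexity reduction of the NLMS algorithm via selective coefficient update," *IEEE Trans. Signal Processing*, vol. 47, no. 5, pp. 1421–1424, 1999.

[2] J. Altschuler and K. Talwar, "Online learning over a finite action set with limited switching," arXiv:1803.01548, 2018.

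[3] L. Barnes, S. Cameron, T. Chow, E. Cohen, K. Frankston, B. Howard, F. Kochman, D. Scheinerman, and J. VanderKam, "Efficient unbiased sparsification," arXiv:2402.14925, 2024.

[4] J. L. Bentley and J. B. Saxe, "Decomposable searching problems I: Static-to-dynamic transformation," *Journal of Algorithms*, vol. 1, no. 4, pp. 301–358, 1980.

[5] N. Cesa-Bianchi, P. M. Long, and M. K. Warmuth, "Worst-case quadratic loss bounds for prediction using linear functions and gradient descent," *IEEE Trans. Neural Networks*, vol. 7, no. 3, pp. 604–619, 1996.

[6] R. A. DeVore, "Nonlinear approximation," *Acta Numerica*, vol. 7, pp. 51–150, 1998.

[7] S. C. Douglas, "Adaptive filters employing partial updates," *IEEE Trans. Circuits and Systems II*, vol. 44, no. 3, pp. 209–216, 1997.

[8] Y. Freund and R. E. Schapire, "Large margin classification using the perceptron algorithm," *Machine Learning*, vol. 37, pp. 277–296, 1999.

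[9] M. B. Giles, "Multilevel Monte Carlo path simulation," *Operations Research*, vol. 56, no. 3, pp. 607–617, 2008.

[10] M. Godavarti and A. O. Hero III, "Stochastic partial update LMS algorithm," manuscript submitted to *IEEE Trans. Signal Processing*, October 2001.

[11] M. Godavarti and A. O. Hero III, "Partial update LMS algorithms," *IEEE Trans. Signal Processing*, vol. 53, no. 7, pp. 2382–2399, 2005.

[12] B. Hassibi, A. H. Sayed, and T. Kailath, "$H^\infty$ optimality of the LMS algorithm," *IEEE Trans. Signal Processing*, vol. 44, no. 2, pp. 267–280, 1996.

[13] E. Hazan and T. Koren, "Linear regression with limited observation," *Proc. International Conference on Machine Learning*, 2012.

[14] Y. Li and P. M. Long, "The relaxed online maximum margin algorithm," *Machine Learning*, vol. 46, pp. 361–387, 2002.

[15] M. H. Overmars and J. van Leeuwen, "Worst-case optimal insertion and deletion methods for decomposable searching problems," *Information Processing Letters*, vol. 12, no. 4, pp. 168–173, 1981.

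[16] K. Ozeki and T. Umeda, "An adaptive filtering algorithm using an orthogonal projection to an affine subspace and its properties," *Electronics and Communications in Japan*, vol. 67-A, no. 5, pp. 19–27, 1984.

[17] G. Pisier, "Remarques sur un résultat non publié de B. Maurey," *Séminaire d'Analyse Fonctionnelle*, École Polytechnique, 1980–1981.

[18] U. Sherman and T. Koren, "Lazy OCO: Online convex optimization on a switching budget," arXiv:2102.03803, 2021.

[19] S. U. Stich, J.-B. Cordonnier, and M. Jaggi, "Sparsified SGD with memory," *Advances in Neural Information Processing Systems*, vol. 31, 2018.

[20] J. Wangni, J. Wang, J. Liu, and T. Zhang, "Gradient sparsification for communication-efficient distributed optimization," *Advances in Neural Information Processing Systems*, vol. 31, 2018.
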